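# The Degree, Number and Shape of the Maximizers of a Sum of Linear Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $p$ linear ratios with positive denominators need not attain its maximum at a vertex of a polytope. In this paper, we ask what takes the place of the optimal vertex. For rational data, some optimal solution has its coordinates in a number field of degree at most $\binom{2p-2}{p-1}$, whatever the numbers of variables and constraints. The bound is attained for every $p$, and with three ratios the optimal value can fail to be expressible by radicals. A face of dimension $p-1$, where the largest degree occurs, has at most one strict local maximizer in its relative interior. For $p\ge4$, this uniqueness fails in every dimension from $1$ to $p-2$. Lastly, the optimal set is a finite union of polytopes when $p\le 4$, but can be an arc of a parabola when $p=5$.

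**Key words:** Global optimization, fractional programming, sum of linear ratios, algebraic degree, local maxima, optimal set.

## 1. Introduction

Charnes and Cooper [6] showed that maximizing one linear ratio on a polytope amounts to solving a linear program. The optimal set is then a face, and it contains a rational vertex if the data are rational. A sum of two ratios is already NP-hard to maximize [13]. Still, some optimal solution lies on an edge, and parametric methods find it in finitely many steps [4, 11]. For three or more ratios, the usual methods work with a tolerance [7, 10, 12].

One of them is the branch-and-bound algorithm of Kuno [12], which treats the $p$ numerators and $p$ denominators as coordinates of a $2p$-dimensional space. Kuno remarks that no vertex need be optimal, and that nothing was known about optimal solutions beyond a statement placing one on the boundary. With zero tolerance and the best bound rule, his algorithm reaches them as limit points. This raises a question: how complicated can these points be for a given $p$? We answer it in three respects.

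- *Degree.* For rational data and a polytope of dimension $d$, some optimal solution generates a number field of degree at most $\binom{2p-2}{\min\{d,p-1\}}$. No genericity is assumed, and the bound is sharp for all $p$ and $d$. Radicals suffice for two ratios but not for three.
- *Number.* The relative interior of a $d$-dimensional face contains at most $\binom{2p-2}{d}$ strict local maximizers. For $d=p-1$, where this binomial coefficient is largest, it contains at most one.
- *Shape.* The optimal set is a finite union of polytopes for $p\le4$, and need not be for any $p\ge5$.

Algebraic solutions of other fractional programs were studied by Chandrasekaran and Tamir [5], and Bajaj [2] used Galois groups to rule out exact algorithms in geometric optimization. The closest general bound we know is that of Nie and Ranestad [14]. Applied on a $d$-dimensional face, with one quadratic equation for each ratio, it gives $2^p\binom{p+d-1}{d}$ when the critical points are finite in number. At $d=p-1$ this is $2^p$ times the true value.

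Our count uses primal–dual pairs, as Nie, Ranestad and Sturmfels [15] do for semidefinite programs, and the monodromy argument follows Harris [9]. The binomial coefficients themselves have precedents. For $d=p-1$, the critical equations have the form of load flow equations, for which the bound $\binom{2p-2}{p-1}$ is due to Baillieul and Byrnes [1]. Also, $\binom{2p-2}{d}$ is Varchenko's number [17] of critical points of a weighted sum of logarithms of $2p$ general linear forms on $\mathbb P^d$, and a sum of $p$ ratios is a limit of such functions. To our knowledge, the sharp degree bound for all instances, the uniqueness theorem and the threshold of five ratios are new.

Section 2 fixes the notation. In Section 3, we determine the degree by working in the $2p$-dimensional space. Section 4 counts local maximizers. Its main lemma is used again in Section 5, on the shape of the optimal set.

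## 2. Faces and the $2p$-dimensional space

We deal with the problem

$$\left|\begin{array}{ll}\text{maximize} & F(\mathbf x)=\displaystyle\sum_{i=1}^p\frac{\eta_i(\mathbf x)}{\xi_i(\mathbf x)}\\ \text{subject to} & \mathbf x\in X,\end{array}\right.\tag{2.1}$$

where $X\subset\mathbb R^n$ is a nonempty polytope, $\xi_i$ and $\eta_i$ are affine, and $\xi_i>0$ on $X$. An instance is *rational* if these functions and the constraints defining $X$ have rational coefficients.

In [12], the numerators are also positive and $X$ is in standard form. Every example below can be put in that form: add an integer multiple of $\xi_i$ to $\eta_i$, which shifts $F$ by an integer, then translate $X$ and introduce slack variables. Since constant ratios may be added, an example with fewer than $p$ ratios is also one with $p$.

Let $H$ be a $d$-dimensional affine subspace meeting $X$. Identify $\mathbf x\in H$ with $(\mathbf x,1)$, and let $V(H)$ be the $(d+1)$-dimensional span of these vectors. The $\xi_i$ and $\eta_i$ extend to linear forms on $V(H)$, and $F$ to a homogeneous function of degree zero. A point of $H$ is critical, or locally maximal, on $H$ if and only if it is so on $V(H)$. We have $F=h\circ\Lambda$, where $\Lambda:V(H)\to\mathbb R^{2p}$ is the linear map $(\boldsymbol\xi,\boldsymbol\eta)$ and

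$$h(\boldsymbol\xi,\boldsymbol\eta)=\sum_{i=1}^p\eta_i/\xi_i\tag{2.2}$$

is the objective function of the master problem in [12]. We use the same notation over $\mathbb C$.

At a *critical point* we always require the denominators to be nonzero. It is *nondegenerate* if the Hessian on $H$ is nonsingular; this holds vacuously when $d=0$. A *peak* of a face $Q$ of $X$ is a point of the relative interior of $Q$ that is a strict local maximizer of $F$ on $Q$. We count $X$ itself as a face, so every strict local maximizer of (2.1) is a peak of some face.

The following two lemmas are standard in substance.

**Lemma 2.1.** *If a face $Q$ of dimension $d$ has a peak, then $\xi_1,\dots,\xi_p$ have no common zero in $V(\operatorname{aff}Q)$ other than $\mathbf 0$. In particular, $d\le p-1$.*

*Proof:* Let $\mathbf x$ be a peak and $\mathbf v\neq\mathbf 0$ a common zero. Then $\mathbf v$ is not a multiple of $\mathbf x$, and $F(\mathbf x+\lambda\mathbf v)$ is affine in $\lambda$. Hence $\mathbf x$ is not a strict local maximizer. ■

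**Lemma 2.2.** *There is an affine function $\ell$ with rational coefficients such that, for all but finitely many real $\tau$, the function*

$$F_\tau=F+\tau\ell/\xi_1$$

*has only nondegenerate critical points on the relative interior of each face.*

*Proof:* At any given point, the gradient of $\ell/\xi_1$ along a face takes all values as $\ell$ varies. By the parametric form of Sard's theorem, the set of $\ell$ for which $F+\ell/\xi_1$ has a degenerate critical point on some face has measure zero. This set is semialgebraic, so it lies in the zero set of a nonzero polynomial $R$. Choose a rational $\ell$ with $R(\ell)\ne0$. Then $R(\tau\ell)$ has finitely many roots. ■

Note that $F_\tau$ is again a sum of $p$ linear ratios.

## 3. Degree of an optimal solution

Write $\mathbf y=(\boldsymbol\xi,\boldsymbol\eta)$ and $\mathbf w=(\boldsymbol\alpha,\boldsymbol\beta)$ for vectors in $\mathbb C^{2p}$. Orthogonality refers to the bilinear form $\mathbf y\cdot\mathbf w$. We have

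$$\partial h/\partial\xi_i=-\eta_i/\xi_i^2,\qquad \partial h/\partial\eta_i=1/\xi_i,\qquad \mathbf y\cdot\nabla h(\mathbf y)=0.$$

Let $U\subset\mathbb P^{2p-1}$ be the set where all $\xi_i\neq0$. The map $[\mathbf y]\mapsto[\nabla h(\mathbf y)]$ is injective on $U$, because $[\nabla h(\mathbf y)]$ determines $[\boldsymbol\xi]$ and each $\eta_i/\xi_i$.

Define $W\subset\mathbb P^{2p-1}\times\mathbb P^{2p-1}$ by the bilinear equations

$$\left.\begin{array}{ll}\xi_i\beta_i=\xi_1\beta_1,& i=2,\dots,p\\ \xi_i\alpha_i+\eta_i\beta_i=0,& i=1,\dots,p,\end{array}\right\}\tag{3.1}$$

and let $W_0$ be the part where $\xi_1\beta_1=0$. Outside $W_0$, we can solve (3.1) for $[\mathbf w]$, and the result is $[\mathbf w]=[\nabla h(\mathbf y)]$.

For a subspace $L\subset\mathbb C^{2p}$ of dimension $d+1\le p$, put

$$W(L)=W\cap\bigl(\mathbb P(L)\times\mathbb P(L^\perp)\bigr).$$

Eliminating $[\mathbf w]$ identifies $W(L)\setminus W_0$, with multiplicities, with the set of critical points of $h$ on $\mathbb P(L)$. Simple solutions correspond to nondegenerate critical points.

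On $\mathbb P(L)\times\mathbb P(L^\perp)$, the last $p$ equations of (3.1) add up to the identity $\mathbf y\cdot\mathbf w=0$. Hence $W(L)$ is defined by $2p-2$ bilinear equations in $\mathbb P^d\times\mathbb P^{2p-2-d}$. We use Bézout's theorem in the following form [8]: a system of $a+b$ bilinear equations in $\mathbb P^a\times\mathbb P^b$ has at most $\binom{a+b}{a}$ isolated solutions, and exactly that many with multiplicities if its solution set is finite.

### UPPER BOUND

**Lemma 3.1.** *A sum of $p$ linear ratios with complex coefficients has at most $\binom{2p-2}{d}$ nondegenerate critical points on a complex affine space of dimension $d\le p-1$.*

*Proof:* If $\Lambda\mathbf v=\mathbf 0$ for some $\mathbf v\ne\mathbf 0$, each critical point $\mathbf x$ lies on a line $\mathbf x+\lambda\mathbf v$ of critical points. Since $\mathbf v$ is not a multiple of $\mathbf x$, the point is degenerate. Otherwise the image $L$ of $\Lambda$ has dimension $d+1$, and distinct nondegenerate critical points give distinct isolated points of $W(L)$. Bézout's theorem applies. ■

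**Theorem 3.2.** *Every rational instance of (2.1) has an optimal solution $\mathbf x^*$ in a face of some dimension $d\le p-1$ such that*

$$[\mathbb Q(\mathbf x^*):\mathbb Q]\le\binom{2p-2}{d}\le\binom{2p-2}{\min\{\dim X,\,p-1\}}.\tag{3.2}$$

*Proof:* Take $\tau_k\to0$ avoiding the exceptions in Lemma 2.2, and let $\mathbf x^k$ maximize $F_{\tau_k}$ on $X$. Passing to a subsequence, we may assume that all $\mathbf x^k$ lie in the relative interior of one face $Q$ and converge to $\mathbf x^*\in Q$. Then $\mathbf x^*$ is optimal for (2.1). Each $\mathbf x^k$ is a nondegenerate maximizer on $Q$, hence a peak for $F_{\tau_k}$. By Lemma 2.1, $d=\dim Q\le p-1$. Put $D=\binom{2p-2}{d}$.

Let $H$ be the complex affine hull of $Q$. Let $C^\circ\subset\mathbb C\times H$ consist of the pairs $(\tau,\mathbf x)$ such that $\mathbf x$ is a nondegenerate critical point of $F_\tau$ on $H$. This is a locally closed algebraic set defined over $\mathbb Q$. By the implicit function theorem, its projection to $\tau$ is a local isomorphism. Its Zariski closure $C$ is therefore a curve defined over $\mathbb Q$, on no component of which $\tau$ is constant. It follows that $\tau:C\to\mathbb C$ is an open map and that $C\setminus C^\circ$ is finite.

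If the fiber of $C$ over $0$ had more than $D$ points, so would all nearby fibers, by openness. Those fibers lie in $C^\circ$, which contradicts Lemma 3.1. Thus the fiber over $0$ has at most $D$ points. It contains $(0,\mathbf x^*)$ and is stable under the automorphisms of $\mathbb C$. Hence $\mathbf x^*$ is algebraic and has at most $D$ conjugates. ■

### SHARPNESS

Fix $1\le d\le p-1$ and $D=\binom{2p-2}{d}$. Let $\mathcal G$ be the Grassmannian of $(d+1)$-dimensional subspaces of $\mathbb C^{2p}$. Its dimension is $\nu=(d+1)(2p-1-d)$.

**Lemma 3.3.** *For all $L$ in a nonempty Zariski open set $\mathcal G^\circ\subset\mathcal G$, the function $h$ has exactly $D$ critical points on $\mathbb P(L)$, all nondegenerate. The monodromy group permutes them transitively, and doubly transitively if $p\ge3$.*

*Proof:* For nonzero orthogonal vectors $\mathbf y$ and $\mathbf w$, the subspaces with $\mathbf y\in L\subset\mathbf w^\perp$ form a Grassmannian of dimension

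$$d(2p-2-d)=\nu-(2p-1).\tag{3.3}$$

On $W_0$, each quadruple $(\xi_i,\eta_i,\alpha_i,\beta_i)$ lies in one of the three planes

$$\xi_i=\eta_i=0,\qquad \xi_i=\beta_i=0,\qquad \alpha_i=\beta_i=0.$$

After dividing by the two scalings, we get $\dim W_0\le2p-2$. By (3.3), $W(L)$ misses $W_0$ for general $L$.

Next consider

$$\mathcal I=\{([\mathbf y],L)\in U\times\mathcal G\mid \mathbf y\in L\subset\nabla h(\mathbf y)^\perp\}.$$

This is a Grassmann bundle over $U$. It is therefore smooth and irreducible, and has dimension $\nu$ by (3.3). Its fiber over $L$ is defined by the critical equations on $\mathbb P(L)$. By generic smoothness, the general fiber is finite and reduced. So for general $L$, the set $W(L)$ consists of finitely many simple points outside $W_0$, and Bézout's theorem says there are exactly $D$. Over a suitable $\mathcal G^\circ$, the variety $\mathcal I$ is thus a covering of degree $D$. It is connected because $\mathcal I$ is irreducible, which proves transitivity.

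Now let $p\ge3$. Consider the triples $([\mathbf y],[\mathbf y'],L)$ in which $[\mathbf y]\ne[\mathbf y']$ are both critical on $\mathbb P(L)$. Put

$$\rho_i=\xi_i'/\xi_i,\qquad \sigma_i=\eta_i'/\xi_i'-\eta_i/\xi_i.$$

The pair of points is parametrized by $([\mathbf y],[\boldsymbol\rho],\boldsymbol\sigma)$. It must satisfy $\mathbf y'\cdot\nabla h(\mathbf y)=\mathbf y\cdot\nabla h(\mathbf y')=0$, that is,

$$\sum_{i=1}^p\rho_i\sigma_i=0,\qquad\sum_{i=1}^p\sigma_i/\rho_i=0.\tag{3.4}$$

These linear equations in $\boldsymbol\sigma$ are independent unless all $\rho_i^2$ are equal. The pairs for which they are independent form an irreducible variety of dimension $(2p-1)+(p-1)+(p-2)=4p-4$. The other pairs involve finitely many $[\boldsymbol\rho]$, and form a set of dimension at most $3p-2<4p-4$.

For each pair, the two gradients are linearly independent. So $L$ ranges over the subspaces between a given plane and a given subspace of codimension two. These form a Grassmannian of dimension $(d-1)(2p-3-d)=\nu-(4p-4)$.

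The set of triples is therefore the union of an irreducible variety of dimension $\nu$ and a set of smaller dimension. Its part over $\mathcal G^\circ$ is a covering, each of whose components has dimension $\nu$. That part is consequently connected, which is double transitivity. ■

We also need Hilbert's irreducibility theorem in the following form (see [16, Chapter 3]). If $P\in\mathbb Q(T_1,\dots,T_\nu)[z]$ has no multiple root, then the rational points $T$ at which $P$ is defined, has no multiple root, and keeps its Galois group as a permutation group, are dense in $\mathbb R^\nu$.

**Theorem 3.4.** *For every $1\le d\le p-1$, there is a rational instance of (2.1) on a $d$-dimensional simplex whose optimal value has degree exactly $\binom{2p-2}{d}$ over $\mathbb Q$. If $p\ge3$, the Galois group of its minimal polynomial can be taken to be doubly transitive.*

*Proof:* Use the chart of $\mathcal G$ in which $\xi_j=x_j$ for $j\le d+1$, and the other coordinates are linear forms in $\mathbf x$ with coefficient matrix $T\in\mathbb C^\nu$. Let $z_1,\dots,z_D$ be the critical values of $h$ on $\mathbb P(L)$, and put

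$$P(z)=\prod_{k=1}^D(z-z_k).$$

This is the characteristic polynomial of $h$ in the field extension $\mathbb Q(\mathcal I)/\mathbb Q(T)$, so its coefficients lie in $\mathbb Q(T)$.

Locally on $\mathcal G^\circ$, each $z_k$ is a holomorphic function of $T$. Write $\eta_1=\sum_jT_jx_j$. Since $z_k$ is the value at a critical point $\mathbf x^k$, we have

$$\partial z_k/\partial T_j=x^k_j/x^k_1.$$

These derivatives determine $[\mathbf x^k]$. Hence the functions $z_k$ are distinct, and $P$ has no multiple root. Its Galois group contains the monodromy group of Lemma 3.3.

Now let

$$X=\Bigl\{\mathbf x\in\mathbb R^{d+1}\Bigm|\sum_jx_j=d+1,\ x_j\ge1/2\text{ for all }j\Bigr\}.$$

Define $T^0$ by $\eta_i=-\sum_jx_j$ for $i\le d+1$, and $\xi_i=x_1$, $\eta_i=0$ for $i>d+1$. Then $F=-(d+1)\sum_j1/x_j$ on $X$, and its only maximizer is $(1,\dots,1)$. For real $T$ near $T^0$, the denominators remain positive and the maximum is still attained in the relative interior. The optimal value is therefore a critical value.

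By Hilbert's theorem, we can choose such a $T$ that is rational, lies in $\mathcal G^\circ$ and preserves the Galois group of $P$. The specialized polynomial is irreducible by transitivity, and has the optimal value as a root. ■

Since $\mathbb Q(\mathbf x^*)$ contains the optimal value for every optimal $\mathbf x^*$, the bound (3.2) is sharp. Its largest values for $p=1,\dots,6$ are $1,2,6,20,70,252$.

**Corollary 3.5.** *A rational instance with two ratios has an optimal solution expressible with one square root. For every $p\ge3$, there is a rational instance on a triangle whose optimal value is not expressible by radicals.*

*Proof:* The first assertion follows from Theorem 3.2. For the second, take $p=3$ and $d=2$ in Theorem 3.4. The Galois group is doubly transitive, hence primitive, on six roots. By Galois' theorem, a solvable primitive permutation group has prime power degree. So the group is not solvable. ■

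Thus the finite methods for two ratios have no exact counterpart for three that uses only arithmetic operations, comparisons and extraction of roots.

## 4. Number of local maximizers in a face

On a face of dimension $p-1$, the number of complex critical points grows almost like $4^p$. We will show that at most one of them is a peak. The reason is that $F$, in logarithmic coordinates, has a concave underestimator touching it at every local maximizer.

**Lemma 4.1.** *Suppose that $\xi_1,\dots,\xi_p$ form a basis of the linear forms on a real vector space $V$, and let $V_+$ be the cone where they are all positive. Let $\mathbf x,\mathbf x'\in V_+$ be local maximizers of $F$, not necessarily strict, and put $\rho_j=\xi_j(\mathbf x')/\xi_j(\mathbf x)$. Then $F(\mathbf x'')=F(\mathbf x)$ for every $\mathbf x''\in V_+$ such that*

$$\frac{\xi_j(\mathbf x'')}{\xi_j(\mathbf x)}=\frac{\xi_k(\mathbf x'')}{\xi_k(\mathbf x)}\quad\text{whenever }\rho_j=\rho_k.\tag{4.1}$$

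*In particular, $F$ is constant on the segment from $\mathbf x$ to $\mathbf x'$. If the $\rho_j$ are distinct, it is constant on $V_+$.*

*Proof:* Scale each pair $(\xi_j,\eta_j)$ so that $\xi_j(\mathbf x)=1$. Write $\eta_j=\sum_ka_{jk}\xi_k$ and $\xi_j=e^{\theta_j}$. Then $F$ becomes the entire function

$$f(\boldsymbol\theta)=\sum_{j,k}a_{jk}e^{\theta_k-\theta_j}.$$

On $\mathbb R^p$ it has the local maximizers $\mathbf 0$ and $\mathbf v=(\log\rho_1,\dots,\log\rho_p)$. For real $\boldsymbol\theta$, define

$$\psi(\boldsymbol\theta)=\min_{\boldsymbol\varphi\in\mathbb R^p}\operatorname{Re}f(\boldsymbol\theta+\mathrm i\boldsymbol\varphi).\tag{4.2}$$

The minimum exists by periodicity, and $\psi\le f$.

We first show that $\psi$ is concave. Fix real $\boldsymbol\theta^0$, $\boldsymbol\theta^1$ and $\boldsymbol\varphi$. The function

$$\zeta\mapsto\exp\bigl(-f(\boldsymbol\theta^0+\zeta(\boldsymbol\theta^1-\boldsymbol\theta^0)+\mathrm i\boldsymbol\varphi)\bigr)$$

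is holomorphic and bounded on the strip $0\le\operatorname{Re}\zeta\le1$. On the two edges, its modulus is at most $e^{-\psi(\boldsymbol\theta^0)}$ and $e^{-\psi(\boldsymbol\theta^1)}$, respectively. For $t\in[0,1]$, Hadamard's three-lines theorem gives

$$\operatorname{Re}f\bigl((1-t)\boldsymbol\theta^0+t\boldsymbol\theta^1+\mathrm i\boldsymbol\varphi\bigr)\ge(1-t)\psi(\boldsymbol\theta^0)+t\psi(\boldsymbol\theta^1).$$

Minimizing over $\boldsymbol\varphi$ proves concavity.

Next let $\boldsymbol\theta$ be any local maximizer of $f$, and put $b_{jk}=a_{jk}e^{\theta_k-\theta_j}$. The Hessian form

$$B(\mathbf u)=\sum_{j,k}b_{jk}(u_k-u_j)^2$$

is nonpositive. Taking cosines and sines componentwise, we have

$$\begin{aligned}\operatorname{Re}f(\boldsymbol\theta+\mathrm i\boldsymbol\varphi)-f(\boldsymbol\theta)&=\sum_{j,k}b_{jk}\bigl(\cos(\varphi_k-\varphi_j)-1\bigr)\\&=-\tfrac12\bigl(B(\cos\boldsymbol\varphi)+B(\sin\boldsymbol\varphi)\bigr)\ge0.\end{aligned}$$

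Hence $\psi(\boldsymbol\theta)=f(\boldsymbol\theta)$. Since $\psi\le f$, the point $\boldsymbol\theta$ maximizes $\psi$ locally, and so globally.

It follows that $\psi(t\mathbf v)=f(\mathbf 0)$ for $t\in[0,1]$. For small $t\ge0$, we get

$$f(\mathbf 0)=\psi(t\mathbf v)\le f(t\mathbf v)\le f(\mathbf 0).$$

Thus $t\mathbf v$ is also a local maximizer, and $\nabla f(t\mathbf v)=\mathbf 0$. For any function $\chi:\mathbb R\to\mathbb R$, differentiation in the direction $(\chi(v_1),\dots,\chi(v_p))$ yields

$$\sum_{j,k}a_{jk}\bigl(\chi(v_k)-\chi(v_j)\bigr)e^{t(v_k-v_j)}=0\tag{4.3}$$

on an interval of $t$. Exponentials with different rates are linearly independent, so the coefficient of each of them vanishes.

Take real numbers $s\ne s'$, put $\lambda=s'-s$, and let $\chi$ be the indicator of $\{s+\lambda,s+2\lambda,\dots\}$. Then $\chi(r+\lambda)-\chi(r)$ is $1$ for $r=s$ and $0$ otherwise. The coefficient of $e^{\lambda t}$ in (4.3) gives

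$$\sum_{j:\,v_j=s}\ \sum_{k:\,v_k=s'}a_{jk}=0.$$

Therefore, whenever $\theta_j$ depends only on $v_j$, the terms of $f(\boldsymbol\theta)$ with $v_j\ne v_k$ cancel. The remaining terms are constant, so $f(\boldsymbol\theta)=f(\mathbf 0)$. This is the assertion under (4.1). ■

**Theorem 4.2.** *A face of dimension $d$ has no peak if $d\ge p$, at most one peak if $d=p-1$, and at most $\binom{2p-2}{d}$ peaks if $d\le p-2$.*

*Proof:* The first case is Lemma 2.1. If $d=p-1$ and a peak exists, the same lemma shows that the denominators form a basis. By Lemma 4.1, $F$ would be constant on the segment joining two peaks, contradicting strictness.

In the last case, take any finite set of peaks. Surround them by disjoint closed balls in the relative interior of the face, such that $F$ is larger at each center than on the boundary of its ball. For small $\tau$ as in Lemma 2.2, $F_\tau$ has a nondegenerate critical point in every ball. Lemma 3.1 bounds the number of balls. ■

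**Proposition 4.3.** *There are rational instances on a $d$-dimensional box whose interior contains*

*(a) at least $(p/(3d))^d$ isolated optimal solutions, if $1\le d\le p/3$;*

*(b) two isolated optimal solutions, if $p\ge4$ and $1\le d\le p-2$.*

*Proof:* For $k\ge1$, let

$$g(x)=-\prod_{j=1}^k(x-j)^2\Big/\prod_{j=1}^{2k-1}(x+j).$$

By partial fractions, $g$ is an affine function plus $2k-1$ linear ratios. So $g(x_1)+\dots+g(x_d)$ is a sum of $(2k-1)d+1$ ratios. Its optimal set on $[0,k+1]^d$ is $\{1,\dots,k\}^d$. For (a), take

$$k=\Bigl\lfloor\frac{p-1+d}{2d}\Bigr\rfloor\ge\frac{p-d}{2d}\ge\frac p{3d}.$$

The choice $k=2$ proves (b) for $d=1$. For $d=2$, consider

$$F(x,y)=-\frac1{32(1-x)}-\frac1{32(1+x)}-\frac{1-x}{1-y}-\frac{1+x}{1+y}$$

on $(-1,1)^2$, and put $s=\sqrt{1-x^2}$. For fixed $x$, this function is strictly concave in $y$, with maximum $-1/(16s^2)-1-s$. That value is largest exactly when $s=1/2$. Hence the maximizers are $\pm(\sqrt3/2,1/\sqrt3)$, both interior to $[-9/10,9/10]^2$.

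To raise the dimension by one, introduce $u\in[1/20,2]$ and subtract $u/(1+x)+(1+x)/u$. This expression is at least $2$, with equality only at $u=1+x$. It adds just one new denominator. Repeating the step gives two isolated optimal solutions in dimension $d$ with $d+2$ ratios. ■

For $1\le d\le p/3$, the largest possible number of peaks thus lies between $(p/(3d))^d$ and $(2ep/d)^d$. We have not determined it exactly.

## 5. Shape of the optimal set

We now allow the optimal solutions to form a continuum. The data may be arbitrary real numbers.

**Lemma 5.1.** *Let $p\le4$, and let $S$ be a connected real analytic manifold of optimal solutions lying in the relative interior of a face. Then $F$ is constant on $X\cap\operatorname{aff}S$.*

*Proof:* Put $V=V(\operatorname{aff}S)$. Every point of $S$ is a local maximizer of $F$ on $V$. Subtracting a multiple of $\xi_1$ from $\eta_1$, we may assume $F=0$ on $S$. Merging ratios, we may also assume that no two denominators are proportional on $V$.

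We use two properties of $S$. No nonzero linear form vanishes on it, since it spans $V$. A product of complex polynomials vanishes on it only if a factor does, since it is connected and analytic.

Fix $\mathbf x\in S$. By these properties, the product of the forms $\xi_j(\mathbf x)\xi_i-\xi_i(\mathbf x)\xi_j$ over $i<j$ does not vanish on $S$. So there is $\mathbf x'\in S$ for which the numbers $\rho_i=\xi_i(\mathbf x')/\xi_i(\mathbf x)$ are distinct.

We claim that every common zero $\mathbf v\in V$ of the denominators is a zero of all the numerators. Indeed,

$$E:=\partial_{\mathbf v}F=\sum_i\eta_i(\mathbf v)/\xi_i,\qquad\partial_{\mathbf v}^2F=0.$$

At each point of $S$ we have $E=0$. The Hessian of $F$ is negative semidefinite there and its quadratic form vanishes at $\mathbf v$. So $\mathbf v$ lies in its kernel, that is, $\nabla E=\mathbf 0$. If $p=1$, the equation $E=0$ proves the claim. Otherwise, restrict

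$$E\prod_i\xi_i=\sum_i\eta_i(\mathbf v)\prod_{j\ne i}\xi_j$$

to the plane spanned by $\mathbf x$ and $\mathbf x'$. It is a binary form of degree at most three with two double zeros, so it vanishes identically. The $\xi_i$ have distinct zero lines in this plane. Evaluating on the zero line of $\xi_i$ gives $\eta_i(\mathbf v)=0$, as claimed.

We may therefore replace $V$ by its quotient by the common kernel of the denominators, and $S$ by its image. The two properties of $S$ persist, its points remain local maximizers, and now $\dim V\le p$. We must show that the form

$$N=F\prod_i\xi_i=\sum_i\eta_i\prod_{j\ne i}\xi_j\tag{5.1}$$

is zero. Both $N$ and $\nabla N$ vanish on $S$.

If $\dim V=p$, Lemma 4.1 gives $N=0$, because the $\rho_i$ are distinct. If $\dim V\le2$, a nonzero $N$ would split into complex linear factors, none of which vanishes on $S$. So again $N=0$.

The remaining case is $\dim V=3$ and $p=4$. Suppose $N\ne0$. Some irreducible complex factor $q$ of $N$ vanishes on $S$, and $\deg q\ge2$. The image of $S$ in $\mathbb P^2$ is infinite, since no product of nonzero linear forms vanishes on it. If $q$ were a simple factor, $N$ would have only finitely many singular points on the curve $q=0$. Hence $q^2$ divides the quartic $N$. So $q$ defines an irreducible conic, and $N$ is a constant multiple of $q^2$.

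By (5.1), this conic passes through every point where two of the four lines $\xi_i=0$ meet. The lines are distinct and not all concurrent. Therefore one of them meets the other three in three distinct points: take any line if no three are concurrent, and the fourth line otherwise. An irreducible conic has no three collinear points, a contradiction. ■

**Theorem 5.2.** *If $p\le4$, the optimal set of (2.1) is a finite union of polytopes. For every $p\ge5$, there is a rational instance on a rectangle whose optimal set is an arc of a parabola.*

*Proof:* Let $p\le4$. The optimal solutions in the relative interior of each face form a semialgebraic set. Every semialgebraic set is a finite union of connected real analytic submanifolds [3, Section 2.9]. For each such piece $S$, Lemma 5.1 shows that the polytope $X\cap\operatorname{aff}S$ consists of optimal solutions. These finitely many polytopes cover the optimal set.

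For $p=5$, let $X=[2,3]\times[4,9]$ and

$$F(x,y)=\frac1{x+1}+\frac{2x-3}{x-1}+\frac{4y-5x}{y-x}+\frac{x}{x+y}+\frac{2y+2}{y-1}.\tag{5.2}$$

All numerators and denominators are positive on $X$. Combining the first two terms, and then the next two, we obtain

$$8-F=\frac{2x^2}{x^2-1}+\frac{2x^2}{y^2-x^2}-\frac{2(y+1)}{y-1}=\frac{2(y+1)(y-x^2)^2}{(y-1)(x^2-1)(y^2-x^2)}.$$

The last step uses $x^2(y-1)^2-(x^2-1)(y^2-x^2)=(y-x^2)^2$. Since $y>x>1$ on $X$, the optimal value is $8$, and the optimal set is $\{(x,x^2)\mid2\le x\le3\}$. Adding constant ratios covers $p>5$. ■
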